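\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\ho}{h^{\mathrm{obs}}}
\newcommand{\QM}{\hat Q_{\mathrm{MLE}}}
\newcommand{\sD}{\mathsf D}
\allowdisplaybreaks

\begin{document}

\title{Smoothed NPMLEs and the curse of dimensionality\\ in Poisson mixtures with bounded total intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the mixing distribution of a $d$-variate Poisson mixture under the Gaussian-smoothed optimal transport (GOT) distance. The smoothing level and a bound on the total intensity are fixed, while $d$ is arbitrary. We show that the minimax risk is $n^{-1/2+o(1)}$ uniformly in $d$, and that a minimum-distance estimator based on factorial moments attains this rate. In contrast, the worst-case risk of the nonparametric maximum likelihood estimator in dimension $d\asymp(\log n)^a$ is $n^{-1/(2\max\{1,a\})+o(1)}$, and this estimator is uniformly consistent if and only if $\log d=o(\log n)$.
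\end{abstract}

\section{Introduction and main results}

Gaussian smoothing repairs two defects of the Wasserstein distance as a statistical loss. It makes the empirical measure converge at the root-$n$ rate in every dimension \citep{GGNP}, and it turns the logarithmic rates of mixing distribution estimation into polynomial ones \citep{HMS}. Count data, such as the reads of many genes in single cells, are at once high-dimensional and indirectly observed. This paper asks whether smoothing removes both difficulties together, and whether maximum likelihood benefits when it does.

Let $X_1,\dots,X_n$ be independent count vectors with probability mass function (PMF)
\begin{equation}\label{eq:model}
h_Q(x)=\int f_\theta(x)\dd Q(\theta),\qquad f_\theta(x)=\prod_{j=1}^d\Pois(x_j;\theta_j),\qquad x\in\{0,1,\dots\}^d .
\end{equation}
The unknown mixing distribution $Q$ is an arbitrary probability measure on
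\[
\Theta_d=\Big\{\theta\in[0,\theta_*]^d:\ \sum_j\theta_j\le L\Big\},
\]
where $0<\theta_*\le L$ are known. Thus $L$ bounds the expected total count of an observation. A nonparametric maximum likelihood estimator \citep[NPMLE;][]{KW} is any maximizer $\QM$ of $\sum_i\log h_G(X_i)$ over the probability measures $G$ on $\Theta_d$. With $W_1$ the Wasserstein-1 distance for the Euclidean cost, the GOT distance and the worst-case risk are
\[
W_1^\sigma(G,Q)=W_1\big(G*\mathcal N(0,\sigma^2I_d),\,Q*\mathcal N(0,\sigma^2I_d)\big),
\qquad \cR(\hat Q)=\sup_Q\E\, W_1^\sigma(\hat Q,Q).
\]

For $d=1$, \citet{Miao} showed that the minimax rate under $W_1$ is $\log\log n/\log n$ and that the NPMLE attains it. \citet{HMS} obtained $\cR(\QM)\le n^{-1/10+o(1)}$ and conjectured that the correct exponent is $1/2$. \citet{TP} raised the exponent to $1/4$. Finally, \citet{LH} proved
\begin{equation}\label{eq:LH}
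\cR(\QM)\le n^{-1/2+o(1)}\qquad(d=1),
\end{equation}
with only a polylogarithmic loss when $\sigma^2\ge4\theta_*$, and extended the bound to other minimum-distance estimators.

For $d>1$, the available results on the Poisson NPMLE are also favorable. \citet{BBW} give a Hellinger rate that is nearly parametric in fixed dimension, and \citet{ZV} give parametric rates when $Q$ is finitely supported. We know of no GOT result for \eqref{eq:model} in growing dimension. Our main theorem determines the exponents of both the minimax risk and the risk of the NPMLE.

\begin{theorem}\label{thm:main}
Fix $0<\theta_*\le L$ and $\sigma>0$, and let $d=d_n$ be any sequence of dimensions.
\begin{enumerate}
\item[(i)] The minimax risk $\inf_{\hat Q}\cR(\hat Q)$ is $n^{-1/2+o(1)}$. If $\sigma^2>\theta_*$, it lies between two constant multiples of $n^{-1/2}$. Both statements are uniform in $d$.
\item[(ii)] If $\log d/\log\log n\to a\in[0,\infty]$, then every choice of the NPMLE satisfies
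\[
\cR(\QM)=\begin{cases}n^{-1/2+o(1)},& a\le1,\\ n^{-1/(2a)+o(1)},& a>1.\end{cases}
\]
\item[(iii)] $\cR(\QM)\to0$ if and only if $\log d=o(\log n)$.
\end{enumerate}
\end{theorem}

So \eqref{eq:LH} extends to the multivariate NPMLE exactly when $d\le(\log n)^{1+o(1)}$, although the same rate is attainable for every $d$. The loss in (ii) is visible in two coordinates: some bivariate marginal of $\QM$ already has the stated error (Theorem~\ref{thm:lower}). It also occurs while $h_{\QM}$ has the optimal Hellinger exponent as a density estimator (Proposition~\ref{prop:hell}). It therefore differs from the suboptimal density rates of maximum likelihood found by \citet{BM}. The inconsistency in (iii) is closer to the phenomenon of \citet{NS}. A few counts in rarely observed coordinates identify an observation, and the NPMLE then fits that observation individually.

Most of the work is in the lower bound of (ii). We construct a $Q$ whose atoms cannot fit the sampling noise among observations with about $\log n/\log d$ counts. Atoms that can fit this noise may be added at a very small cost in likelihood, but not without moving in GOT distance.

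Section~\ref{sec:methods} defines the estimators. Section~\ref{sec:theory} states the results behind Theorem~\ref{thm:main}, some of which cover other minimum-distance estimators, and Section~\ref{sec:proofs} proves them.

\paragraph{Notation.} We write $\cP(\Theta_d)$ for the probability measures on $\Theta_d$ and $|x|=\sum_j|x_j|$. For a multi-index $\alpha$, put $\theta^\alpha=\prod_j\theta_j^{\alpha_j}$, $\alpha!=\prod_j\alpha_j!$ and $(x)_\alpha=\prod_jx_j(x_j-1)\cdots(x_j-\alpha_j+1)$. For a signed measure $\nu$, put $m_\alpha(\nu)=\int\theta^\alpha\dd\nu$ and $h_\nu=\int f_\theta\dd\nu$. Constants may depend on $\theta_*,L,\sigma$ and on other fixed parameters, but never on $n$ or $d$.

\section{Models and methods}\label{sec:methods}

Let $\ho$ be the empirical PMF of the sample. Given a divergence $\sD$ between PMFs, a minimum-distance estimator is any measurable choice of
\[
\hat Q_{\sD}\in\operatorname*{argmin}_{G\in\cP(\Theta_d)}\sD(\ho\Vert h_G).
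\]
We consider three of the divergences used by \citet{LH}. The Kullback--Leibler (KL) divergence gives the NPMLE. The other two are the squared Hellinger distance and the Jensen--Shannon divergence,
\[
H^2(p,q)=\frac12\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2,\qquad
\mathrm{JS}(p,q)=\mathrm{KL}\Big(p\Big\Vert\frac{p+q}2\Big)+\mathrm{KL}\Big(q\Big\Vert\frac{p+q}2\Big),
\]
which satisfy $H^2\le\mathrm{JS}\le(4\log2)H^2$ \citep[proof of Proposition 3.1]{LH}.

These divergences compare the probabilities of entire count vectors. When $d$ is large, many of the observed vectors occur only once. Our fourth distance instead compares factorial moments, each of which ignores the coordinates that it does not involve. For $\rho>\theta_*$, let
\[
\sD_\rho(p\Vert q)=\sum_\alpha\frac1{\alpha!\,\rho^{|\alpha|}}\Big(\sum_x(x)_\alpha\,[p(x)-q(x)]\Big)^2,
\]
and write $\hat Q_\rho$ for the resulting estimator. The factorial moments of $h_G$ are the ordinary moments of $G$. Expanding the square therefore shows that $\hat Q_\rho$ minimizes
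\begin{equation}\label{eq:objective}
\iint e^{\langle\theta,\theta'\rangle/\rho}\dd G(\theta)\dd G(\theta')
-\frac2n\sum_{i=1}^n\int\prod_{j=1}^d\Big(1+\frac{\theta_j}\rho\Big)^{X_{ij}}\dd G(\theta).
\end{equation}
This criterion is convex and weakly continuous in $G$, so a minimizer exists. We make no claim about the time needed to compute it when $d$ is large. Projecting unbiased moment estimates onto the moment space is the idea of the denoised method of moments of \citet{WY}, developed for high-dimensional finite Gaussian mixtures by \citet{DWYZ}. Criterion \eqref{eq:objective} applies that idea to all moments at once.

The associated norm on signed measures is defined, for every $\rho>0$, by
\[
\|\nu\|_\rho^2=\sum_\alpha\frac{m_\alpha(\nu)^2}{\alpha!\,\rho^{|\alpha|}}=\iint e^{\langle\theta,\theta'\rangle/\rho}\dd\nu(\theta)\dd\nu(\theta').
\]
For $\rho>\theta_*$ we also set $V_\rho=\exp\{L(1+\theta_*)/(\rho-\theta_*)\}$.

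\section{Theory}\label{sec:theory}

Model \eqref{eq:model} is assumed throughout. The upper bounds rest on three inequalities that do not involve the dimension.

\begin{proposition}\label{prop:compare}
For all $d$, all $G,Q\in\cP(\Theta_d)$, $\rho>\theta_*$ and $\eta\in(0,1)$,
\[
W_1^\sigma(G,Q)\le\sigma\|G-Q\|_{\sigma^2},\quad
\|G-Q\|_\rho^2\le8V_\rho H^2(h_G,h_Q),\quad
W_1^\sigma(G,Q)\le C_\eta H(h_G,h_Q)^{1-\eta}.
\]
\end{proposition}

The first inequality is a variant of known bounds on the GOT distance by chi-square and kernel distances \citep{GGNP,ZCR}. For dimension-free comparisons among divergences of Gaussian mixtures, see \citet{LM}. The other two inequalities are specific to the Poisson model.

We begin with the factorial-moment estimator.

\begin{theorem}\label{thm:fm}
Fix $\rho>\theta_*$. If $\sigma^2\ge\rho$, then $\cR(\hat Q_\rho)\le\sigma\sqrt{V_\rho/n}$ for all $n$ and $d$. If $\sigma^2<\rho$, then, uniformly in $d$,
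\[
\cR(\hat Q_\rho)\le n^{-\frac12+\frac{\log(\rho/\sigma^2)+o(1)}{2\log\log n}} .
\]
Every estimator satisfies $\cR(\hat Q)\ge c\sqrt{\min\{d,L/\theta_*\}/n}$, where $c>0$ depends only on $\theta_*$.
\end{theorem}

The lower bound shows that the restriction on the total intensity cannot be dropped. The value $\sigma^2=\theta_*$ also appears in the univariate channel comparison of \citet{TP}.

Next we turn to the three classical divergences.

\begin{theorem}\label{thm:div}
Let $\sD\in\{\mathrm{KL},H^2,\mathrm{JS}\}$ and $\eta\in(0,1)$, and put
\[
\epsilon_{n,d}^2=\min_{j\ge0}\Big\{\frac1n\binom{d+j}j+\frac{L^{j+1}}{(j+1)!}\Big\}.
\]
Then $\sup_Q\E H^2(h_{\hat Q_{\sD}},h_Q)\le C\epsilon_{n,d}^2$ and $\cR(\hat Q_{\sD})\le C_\eta\,\epsilon_{n,d}^{1-\eta}$. Moreover, $\cR(\hat Q_{\sD})\to0$ if and only if $\log d=o(\log n)$.
\end{theorem}

For the NPMLE, the exponent in this bound is sharp. Let $G_{jj'}$ be the marginal of $G$ on coordinates $j$ and $j'$, and define
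\[
W^\sigma_{\rm pair}(G,Q)=\max_{j\ne j'}W_1^\sigma(G_{jj'},Q_{jj'})\le W_1^\sigma(G,Q).
\]

\begin{theorem}\label{thm:lower}
Fix $A>1$ and $\epsilon>0$, and suppose $d\ge(\log n)^A$. There are $Q^{(n)}\in\cP(\Theta_d)$ such that, under $Q^{(n)}$ and with probability tending to one, every NPMLE satisfies
\[
W^\sigma_{\rm pair}(\QM,Q^{(n)})\ge n^{-1/(2A)-\epsilon}.
\]
\end{theorem}

By Theorem~\ref{thm:div} with $d=2$, an NPMLE fitted to any two coordinates alone has risk $n^{-1/2+o(1)}$. Including the other coordinates in the likelihood can thus make the estimate of a bivariate marginal polynomially worse.

The last result shows that the Hellinger exponent in Theorem~\ref{thm:div} is minimax when $a>1$. In particular, Theorem~\ref{thm:main}(i) cannot be reached by first estimating $h_Q$ at a nearly parametric Hellinger rate.

\begin{proposition}\label{prop:hell}
If $A>1$ and $d\ge(\log n)^A$, then $\inf_{\hat h}\sup_Q\E H^2(\hat h,h_Q)\ge n^{-1/A-o(1)}$.
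\end{proposition}

\section{Proofs}\label{sec:proofs}

We write $h=h_Q$, $Pg=\sum_xg(x)h(x)$ and $P_ng=\sum_xg(x)\ho(x)$. The abbreviation w.h.p.\ means with probability tending to one. We often use
\begin{equation}\label{eq:count}
\#\{x:|x|\le r\}=\binom{d+r}r\le\Big(\frac{e(d+r)}r\Big)^r,\qquad
\sup_{\theta\in\Theta_d}\sum_{|x|\ge r}f_\theta(x)\le\frac{L^r}{r!}.
\end{equation}
For a deterministic family of $n^{O(1)}$ bounded functions $g$, Bernstein's inequality and a union bound give, w.h.p.\ and simultaneously,
\begin{equation}\label{eq:bern}
|P_ng-Pg|\le C\log n\,\big(\sqrt{Pg^2/n}+\|g\|_\infty/n\big).
\end{equation}
Finally, define the elements of $\ell^2$
\[
U(x)=\Big(\frac{(x)_\alpha}{\sqrt{\alpha!\rho^{|\alpha|}}}\Big)_\alpha,\qquad
\Phi(\nu)=\Big(\frac{m_\alpha(\nu)}{\sqrt{\alpha!\rho^{|\alpha|}}}\Big)_\alpha .
\]
Then $\|\Phi(\nu)\|=\|\nu\|_\rho$ and $\Phi(G)=\sum_xU(x)h_G(x)$.

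\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:fm}, with $\rho=\sigma^2$ if $\sigma^2>\theta_*$ and $\rho=2\theta_*$ otherwise. Part (iii) is contained in Theorem~\ref{thm:div}.

For (ii) with $a<\infty$, put $\bar a=\max\{1,a\}$ and $j=\lfloor\log n/(\bar a\log\log n)\rfloor$. Then $\binom{d+j}j\le n^{1-1/\bar a+o(1)}$ by \eqref{eq:count}, and $L^{j+1}/(j+1)!=n^{-1/\bar a+o(1)}$. Theorem~\ref{thm:div} with $\eta\downarrow0$ gives the upper bound. For $a=\infty$ use $W_1^\sigma\le2L$. The lower bound follows from (i) if $a\le1$, and from Theorem~\ref{thm:lower} with $A\uparrow a$ and $\epsilon\downarrow0$ if $a>1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $\nu=G-Q$ and $Y\sim\mathcal N(0,\sigma^2I_d)$. The density of $\nu*\mathcal N(0,\sigma^2I_d)$ with respect to the law of $Y$ is
\[
u(y)=\int\exp\Big(\frac{\langle y,\theta\rangle}{\sigma^2}-\frac{\|\theta\|_2^2}{2\sigma^2}\Big)\dd\nu(\theta).
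\]
It satisfies $\E u(Y)=0$ and $\E u(Y)^2=\|\nu\|_{\sigma^2}^2$. For a 1-Lipschitz function $\ell$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}\ell(Y)\le\sigma^2$. Hence $\E[\ell(Y)u(Y)]\le\sigma\|\nu\|_{\sigma^2}$, and duality gives the first inequality.

By the Cauchy--Schwarz inequality and Lemma~\ref{lem:variance},
\[
\|\nu\|_\rho^2\le\Big(\sum_x\|U(x)\|\,|h_G(x)-h_Q(x)|\Big)^2
\le2H^2\sum_x2\|U(x)\|^2\,[h_G(x)+h_Q(x)]\le8V_\rho H^2 .
\]
For the third inequality take $\rho=2\theta_*$ and define $r$ by $\rho^{1-\eta}r^\eta=\sigma^2$. H\"older's inequality gives $\|\nu\|_{\sigma^2}\le\|\nu\|_\rho^{1-\eta}\|\nu\|_r^\eta$, and $\|\nu\|_r^2\le4e^{L^2/r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fm}]
\textbf{Step 1.} The point $\Phi(\hat Q_\rho)$ is the projection of $P_nU$ onto the compact convex set $\Phi(\cP(\Theta_d))$, which contains $PU=\Phi(Q)$. With $\nu=\hat Q_\rho-Q$, Lemma~\ref{lem:variance} therefore gives
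\[
\E\|\nu\|_\rho^2\le\E\|P_nU-PU\|^2\le V_\rho/n .
\]
If $\sigma^2\ge\rho$, then $\|\nu\|_{\sigma^2}\le\|\nu\|_\rho$ and Proposition~\ref{prop:compare} applies. Suppose $\sigma^2<\rho$. Since
\[
\sum_{|\alpha|=j}\frac{m_\alpha(\nu)^2}{\alpha!}=\frac1{j!}\iint\langle\theta,\theta'\rangle^j\dd\nu\dd\nu\le\frac{4L^{2j}}{j!},
\]
we have, for every $k$,
\[
\|\nu\|^2_{\sigma^2}\le\Big(\frac\rho{\sigma^2}\Big)^k\|\nu\|_\rho^2+4\sum_{j>k}\frac{(L^2/\sigma^2)^j}{j!}.
\]
The smallest $k$ for which the last term is at most $1/n$ is $(1+o(1))\log n/\log\log n$. This choice gives the second bound.

\medskip\noindent\textbf{Step 2.} Let $d'=\min\{d,\lfloor L/\theta_*\rfloor\}$. Consider point masses $\delta_\theta$ whose first $d'$ coordinates lie in $\{\theta_*/2,\ \theta_*/2+c'/\sqrt n\}$ and whose other coordinates vanish. For small $c'=c'(\theta_*)$, changing one coordinate changes the law of the sample by at most $1/2$ in total variation. If $\hat\theta$ is the mean of $\hat Q$, then
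\[
W_1^\sigma(\hat Q,\delta_\theta)\ge\|\hat\theta-\theta\|_2\ge(d')^{-1/2}\sum_{j\le d'}|\hat\theta_j-\theta_j|.
\]
Assouad's lemma \citep[Section 2.7]{Tsy} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Write $\hat h=h_{\hat Q_{\sD}}$. Step 1 combines a truncation as in \citet{JPW} with the convexity argument of \citet{vdG}.

\medskip\noindent\textbf{Step 1.} With the convention $0/0=0$, let
\[
S'=\sum_{|x|\le j}\frac{(\ho(x)-h(x))^2}{h(x)},\qquad S''=\sum_{|x|>j}[\ho(x)+h(x)].
\]
For the best $j$, \eqref{eq:count} gives $\E(S'+S'')\le2\epsilon_{n,d}^2$. If $\sD$ is $H^2$ or JS, minimality and the triangle inequality give $H^2(\hat h,h)\le CH^2(\ho,h)\le C(S'+S'')$.

If $\sD$ is KL, put $g=(\hat h-h)/(\hat h+h)$ and $\Delta=\sum_x(\hat h-h)^2/(\hat h+h)\ge2H^2(\hat h,h)$. Then $|g|\le1$, $Pg=-\Delta/2$ and $Pg^2\le\Delta$. Since $(\hat h+h)/2$ belongs to the model, $P_ng\ge P_n\log(1+g)\ge0$. Hence
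\[
\Delta/2\le P_ng-Pg\le\sqrt{S'\Delta}+S'',
\]
so $\Delta\le4(S'+S'')$. This proves the Hellinger bound. The GOT bound follows from Proposition~\ref{prop:compare} and Jensen's inequality. If $\log d=o(\log n)$, then $\binom{d+j}j/n\to0$ for every fixed $j$, and so $\epsilon_{n,d}\to0$.

\medskip\noindent\textbf{Step 2.} We record the first-order condition, due for the NPMLE to \citet{Lindsay}. Up to a constant, $\sD(\ho\Vert h_G)$ is a sum over the observed $x$ of terms whose derivative in $h_G(x)$ is $-\psi(\ho(x)/h_G(x))$. Here $\psi(t)$ equals $t$, $\sqrt t/2$ or $\log(1+t)$ for KL, $H^2$ or JS. Since $\psi(\infty)=\infty$, $\hat h$ is positive at the observations. Moving mass to $\delta_\theta$ cannot decrease the criterion. Hence, with sums over the observed $x$,
\begin{equation}\label{eq:kkt}
\sum_x\psi\Big(\frac{\ho(x)}{\hat h(x)}\Big)f_\theta(x)\le\sum_x\psi\Big(\frac{\ho(x)}{\hat h(x)}\Big)\hat h(x)\le1
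\qquad\text{for all }\theta\in\Theta_d.
\end{equation}

\medskip\noindent\textbf{Step 3.} Suppose that $d\ge n^\beta$ along a subsequence, for some $\beta>0$. Put $\tau=\theta_*/3$, $b=\lfloor n^{\beta/2}\rfloor$ and $r=\lceil5/\beta\rceil$, and let $J$ be a constant chosen below. Let $Q$ be the point mass at the following vector. Its first $J$ coordinates equal $\tau/J$. They are followed by $r$ blocks of $b$ coordinates, all equal to $\tau/(rb)$. The remaining coordinates vanish.

Call an observation \emph{special} if its total count is one in the first $J$ coordinates and one in each block. This has probability $p=e^{-2\tau}\tau(\tau/r)^r$, which does not depend on $J$ or $n$. The positions of the $r$ block counts form a word that is uniform on $\{1,\dots,b\}^r$. Since $b^r/n^2\to\infty$, w.h.p.\ there are at least $np/2$ special observations and their words are distinct.

For a special $X_i$, concentrate the intensity of each of the $r+1$ groups on its observed coordinate. This gives $\theta\in\Theta_d$ with $f_\theta(X_i)=p$, so \eqref{eq:kkt} yields $\hat h(X_i)\ge1/(n\psi^{-1}(1/p))$. On the other hand, because the words are distinct,
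\[
\sum_{i\text{ special}}f_\theta(X_i)\le L^r\max_{j\le J}\theta_j\qquad\text{for all }\theta\in\Theta_d .
\]
Integrating against $\hat Q_{\sD}$ gives, w.h.p.,
\[
\int\max_{j\le J}\theta_j\dd\hat Q_{\sD}\ge c_0:=\frac p{2L^r\psi^{-1}(1/p)} .
\]
Choose $J>\tau/c_0$. The laws on $[0,\theta_*]^J$ that satisfy this inequality form a fixed weakly compact set that excludes the marginal of $Q$. The GOT distance is weakly continuous and separates points, so this set is at positive GOT distance from that marginal. Taking marginals does not increase $W_1^\sigma$. Hence $\cR(\hat Q_{\sD})$ stays bounded away from zero along the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell_n(G)=P_n\log(h_G/h)$. We construct $Q$, bound $\ell_n$ from above near $Q$, and then exhibit a mixing distribution with a larger likelihood.

\medskip\noindent\textbf{Step 1.} We first construct $Q$. Fix $\eta\in(0,1/8)$ with $2\eta<\epsilon$, and set $\mu=1/2+\eta$, $\tau=\theta_*/3$,
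\[
k=\Big\lfloor\frac{\log n}{A\log\log n}\Big\rfloor,\qquad b=\lceil k^{A-1}\rceil,\qquad m=\lfloor\mu k\rfloor,\qquad K=k^k .
\]
Then
\[
n=K^{A+o(1)},\qquad b^k=K^{A-1+o(1)},\qquad \lfloor tk\rfloor!=K^{t+o(1)}\quad\text{for fixed }t>0 .
\]
Factors of the form $e^{O(k)}$, including all powers of $\log n$, are $K^{o(1)}$.

We use only $1+kb\le d$ coordinates and give the others intensity zero. Setting the unused coordinates of an NPMLE to zero does not decrease its likelihood, and it preserves the marginals on the used coordinates. So we may assume $d=1+kb$. Label the coordinates by $0$ and by the pairs $(l,j)$ with $l\le k$ and $j\le b$. The coordinates with a given $l$ form block $l$.

Call a block of $\theta$ \emph{flat} if all its entries equal $\tau/(kb)$. Call it \emph{spiked} if one entry equals $\tau/k$ and the others vanish. For $0\le s\le k$, let $\Sigma_s$ be the set of vectors with $s$ spiked blocks, $k-s$ flat blocks, and
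\[
\theta_0=u_s:=\tau(1+sk^{-3/2}).
\]
These vectors have $|\theta|\le3\tau=\theta_*$, so they lie in $\Theta_d$. Let $Q_s$ be uniform on $\Sigma_s$, write $h_s=h_{Q_s}$, and define
\[
Q=Q^{(n)}=\frac1{m+1}\sum_{s=0}^mQ_s,\qquad\Sigma=\bigcup_{s=0}^m\Sigma_s,\qquad
\mathcal B=\{G:W^\sigma_{\rm pair}(G,Q)\le K^{-\mu-\eta}\}.
\]
Since $K^{-\mu-\eta}\ge n^{-1/(2A)-\epsilon}$ for large $n$, it suffices to show that w.h.p.\ $\mathcal B$ contains no NPMLE.

\medskip\noindent\textbf{Step 2.} We show that, uniformly over $G\in\mathcal B$,
\begin{equation}\label{eq:rigid}
\int\min_{\theta'\in\Sigma}|\theta-\theta'|\dd G(\theta)\le K^{-\eta+o(1)} .
\end{equation}
Let $\Delta(\theta)$ be the $\ell_1$ distance from $\theta$ to $\bigcup_{s=0}^k\Sigma_s$, and let $s(\theta)$ be the smallest $s$ at which it is attained. Put $z_{lj}=k\theta_{lj}/\tau$ and $\chi(z)=z(z-1/b)/(1-1/b)$, and define
\[
\Gamma(\theta)=\sum_{l,j}z_{lj}^2\Big(z_{lj}-\frac1b\Big)^2(z_{lj}-1)^2+\sum_l\Big(\sum_jz_{lj}-1\Big)^2
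+\Big(\theta_0-\tau-\tau k^{-3/2}\sum_{l,j}\chi(z_{lj})\Big)^2 .
\]
This polynomial vanishes on every $\Sigma_s$. We claim that $\Delta^2\le k^{O(1)}\Gamma$ on $\Theta_d$.

Round each $z_{lj}$ to the nearest point of $\{0,1/b,1\}$. This moves it by at most $4b^2\sqrt\Gamma$. Each rounded block sum is a multiple of $1/b$ within $5b^3\sqrt\Gamma$ of one. If $5b^4\sqrt\Gamma<1$, the sum equals one, so the rounded block is flat or spiked. The sum of $\chi$ over the rounded entries is then the number $s$ of spiked blocks, and the last term of $\Gamma$ gives $|\theta_0-u_s|\le k^{O(1)}\sqrt\Gamma$. If $5b^4\sqrt\Gamma\ge1$, the claim follows from $\Delta\le2L$.

Each monomial of $\Gamma$ has degree at most six and involves at most two coordinates. The absolute values of the coefficients sum to $k^{O(1)}$. Since $\int\Gamma\dd Q=0$, Lemma~\ref{lem:test}(b) gives
\begin{equation}\label{eq:Delta}
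\int\Delta^2\dd G\le K^{-\mu-\eta+o(1)},\qquad\text{and hence}\qquad\int\Delta\dd G\le K^{-\eta+o(1)} .
\end{equation}

It remains to bound $G\{s(\theta)>m\}$. Let
\[
T(u)=\prod_{i=0}^m\sin\frac{u-u_i}{\sqrt k}.
\]
This is a combination of complex exponentials with frequencies at most $\sqrt k$ in absolute value, and the absolute values of its coefficients sum to at most one. Thus $|T''|\le k$. Since $\int T(\theta_0)\dd Q=0$, Lemma~\ref{lem:test}(a) gives $\int T(\theta_0)\dd G\le K^{-\mu-\eta+o(1)}$.

We have $(u_s-u_i)/\sqrt k=\tau(s-i)/k^2$. Hence $T(u_s)=0$ for $s\le m$, while
\begin{align*}
T(u_s)&\ge(m+1)!\,\Big(\frac\tau{2k^2}\Big)^{m+1}=K^{-\mu+o(1)}&&(m<s\le k),\\
|T'(u_s)|&\le(m+1)(\tau/k)^m=K^{-\mu+o(1)}&&(0\le s\le k).
\end{align*}
Expanding $T(\theta_0)$ about $u_{s(\theta)}$ and integrating, we obtain
\[
K^{-\mu-o(1)}G\{s(\theta)>m\}\le\int T(\theta_0)\dd G+K^{-\mu+o(1)}\int\Delta\dd G+k\int\Delta^2\dd G\le K^{-\mu-\eta+o(1)} .
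\]
Together with \eqref{eq:Delta}, this proves \eqref{eq:rigid}.

\medskip\noindent\textbf{Step 3.} We show that there is a constant $\zeta>0$ such that
\begin{equation}\label{eq:upper}
\sup_{G\in\mathcal B}\ell_n(G)\le K^{-1-\zeta}\quad\text{w.h.p.}
\end{equation}
Put $\beta=(A-1)(1-\mu)$ and fix $0<\delta<\min\{\beta,\eta/(A+1)\}$. Partition the sample space into
\[
\cX_1=\{|x|\le(1-\delta)k\},\qquad
\cX_2=\{(1-\delta)k<|x|\le(1+\delta)k,\ nh(x)\ge K^{-A\delta}\},
\]
and the remainder $\cX_3$. By \eqref{eq:count}, for fixed $t>0$,
\begin{equation}\label{eq:levels}
\#\{x:|x|\le tk\}\le K^{(A-1)t+o(1)},\qquad\sup_\theta\sum_{|x|\ge tk-1}f_\theta(x)\le K^{-t+o(1)} .
\end{equation}
Write $\ell_n(G)=\sum_xa_G(x)$, where $a_G=\ho\log(h_G/h)-h_G+h$.

On $\cX_1$, maximizing over the value of $h_G$ gives
\[
a_G\le\ho\log(\ho/h)-\ho+h\le(\ho-h)^2/h .
\]
The sum of the right side over $\cX_1$ has expectation at most $\#\cX_1/n\le K^{-1-(A-1)\delta+o(1)}$.

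On $\cX_3$ we use $a_G\le\ho\log(1/h)+h$. Since $h\ge h_0/(m+1)$, we have $\log(1/h(x))\le C(1+|x|)\log(k+|x|)$. The points of $\cX_3$ with $|x|\le(1+\delta)k$ have total probability at most
\[
n^{-1}K^{-A\delta}K^{(A-1)(1+\delta)+o(1)}=K^{-1-\delta+o(1)} .
\]
Each level $|x|=r>(1+\delta)k$ has probability at most $L^r/r!$. So the sum of $\ho\log(1/h)+h$ over $\cX_3$ has expectation at most $K^{-1-\delta+o(1)}$. Neither majorant depends on $G$, and by Markov's inequality the same bounds hold w.h.p.

On $\cX_2$ we use $a_G\le(\ho/h-1)(h_G-h)$. This gives
\[
\sum_{x\in\cX_2}a_G(x)\le\int Z\dd(G-Q),\qquad Z(\theta)=\sum_{x\in\cX_2}\Big(\frac{\ho(x)}{h(x)}-1\Big)f_\theta(x).
\]
Note that $Z(\theta)=P_ng_\theta-Pg_\theta$ with $g_\theta=\ind_{\cX_2}f_\theta/h$. For $\theta\in\Sigma$,
\[
\|g_\theta\|_\infty\le\frac1{Q(\{\theta\})}\le(m+1)2^kb^m=nK^{-1-\beta+o(1)},\qquad
Pg_\theta^2\le\|g_\theta\|_\infty K^{-1+\delta+o(1)} .
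\]
As $\#\Sigma\le n^{O(1)}$, \eqref{eq:bern} gives $\max_\Sigma|Z|\le K^{-1-(\beta-\delta)/2+o(1)}$ w.h.p.

Applying \eqref{eq:bern} to indicators of points also gives $\max_{\cX_2}|\ho/h-1|\le K^{A\delta+o(1)}$ w.h.p. The derivative of $f_\theta(x)$ along a coordinate vector $\mathbf e$ is $f_\theta(x-\mathbf e)-f_\theta(x)$. By \eqref{eq:levels}, $Z$ is therefore Lipschitz on $\Theta_d$ for the $\ell_1$ norm, with constant $K^{-1+(A+1)\delta+o(1)}$. With \eqref{eq:rigid}, we conclude that w.h.p.
\[
\sup_{G\in\mathcal B}\int Z\dd(G-Q)\le K^{-1-(\beta-\delta)/2+o(1)}+K^{-1+(A+1)\delta-\eta+o(1)} .
\]
All four exponents obtained in this step are below $-1$, which proves \eqref{eq:upper}.

\medskip\noindent\textbf{Step 4.} We now build a competitor that puts mass on $\Sigma_k$. By Lagrange interpolation, every polynomial $p$ of degree at most $m$ satisfies
\begin{equation}\label{eq:lagrange}
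p(k)=\sum_{s=0}^m\lambda_sp(s),\qquad\lambda_s=(-1)^{m-s}\binom ks\binom{k-s-1}{m-s},\qquad|\lambda_s|\le4^k .
\end{equation}
In particular, $\nu=Q_k-\sum_{s\le m}\lambda_sQ_s$ has total mass zero.

Identify $\Sigma_k$ with $\{1,\dots,b\}^k$ through the positions of the spikes. Let $\phi:\{1,\dots,b\}^k\to[-1,1]$ have average zero in each argument when the others are fixed. Fix $0<\omega<\min\{\zeta,2\eta\}$, put $w=K^{-\omega}$, and set
\[
G_\phi=Q+w(\nu+\phi\,Q_k).
\]
Since $w(m+1)4^k\to0$, for large $n$ this is a probability measure with $G_\phi\ge Q/2$.

If $x$ has exactly one nonzero entry in every block, let $v(x)\in\{1,\dots,b\}^k$ list their positions. Then
\begin{equation}\label{eq:phi}
h_{\phi Q_k}(x)=\begin{cases}\phi(v(x))\,h_k(x),&\text{if $v(x)$ is defined},\\0,&\text{otherwise.}\end{cases}
\end{equation}
Indeed, two nonzero entries in one block are impossible under $Q_k$. If a block of $x$ is empty, then $f_\theta(x)$ does not depend on the position of the spike in that block, and $\phi$ averages to zero.

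Let $R(x)$ be the number of blocks with total count at least two. Define
\[
F=\{x:v(x)\text{ is defined},\ R(x)\le m\},\qquad g=\ind\{R\le m\}\frac{h_\nu}h,\qquad\gamma=\ind_F\frac{h_k}h .
\]
On $\{R\le m\}$ we have $h_{G_\phi}/h=1+w(g+\phi(v)\gamma)$, and everywhere $h_{G_\phi}/h\ge1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
\ell_n(G_\phi)\ge wP_n[\phi(v)\gamma]+wP_ng-2w^2P_n(g^2+\gamma^2)-P_n\ind\{R>m\}.
\]
The last three terms do not involve $\phi$. By Lemma~\ref{lem:extrap} and the inequalities of Chebyshev and Markov, w.h.p.\ their absolute values are at most $wK^{-1-\eta+o(1)}$, $w^2K^{-1+o(1)}$ and $K^{-1-2\eta+o(1)}$. For the first we used $n\ge K$. Suppose that we can choose $\phi$, depending on the data, such that
\begin{equation}\label{eq:gain}
P_n[\phi(v)\gamma]\ge K^{-1-o(1)}\quad\text{w.h.p.}
\end{equation}
Then $\ell_n(G_\phi)\ge K^{-1-\omega-o(1)}>K^{-1-\zeta}$ w.h.p., and \eqref{eq:upper} shows that $\mathcal B$ contains no NPMLE.

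\medskip\noindent\textbf{Step 5.} It remains to prove \eqref{eq:gain}. Let
\[
\kappa(v,v')=\prod_{l=1}^k\Big(\ind\{v_l=v_l'\}-\frac1b\Big),\qquad\phi_0(v)=\sum_{i:X_i\in F}\kappa(v,v(X_i)).
\]
Then $\phi_0$ has average zero in each argument. For fixed $v$ and uniform $v'$, the variable $\kappa(v,v')$ is bounded by one, has mean zero, and has second moment at most $b^{-k}$. Both $h$ and $h_k$ are invariant under permutations within blocks. Hence, given $X_i\in F$, the word $v(X_i)$ is uniform and independent of $\gamma(X_i)$.

Lemma~\ref{lem:extrap} gives $nP\ind_F\cdot b^{-k}\le K^{o(1)}$. By \eqref{eq:bern}, there is a deterministic $\Lambda=K^{o(1)}$ with $\|\phi_0\|_\infty\le\Lambda$ w.h.p. On this event take $\phi=\phi_0/\Lambda$. Then
\[
n\Lambda P_n[\phi(v)\gamma]=\Big(1-\frac1b\Big)^k\sum_i\gamma(X_i)+\sum_{i\ne i'}\gamma(X_i)\ind_F(X_{i'})\,\kappa(v(X_i),v(X_{i'})).
\]
By Lemma~\ref{lem:extrap}, $\sum_i\gamma(X_i)$ has mean $K^{A-1+o(1)}$ and variance at most $K^{A-1+o(1)}$. So the first term is $K^{A-1+o(1)}$ w.h.p. Each summand of the second term has mean zero given either of its two observations. The second moment of that term is therefore at most
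\[
2n^2\,P\gamma^2\,P\ind_F\,b^{-k}\le K^{A-1+o(1)} .
\]
Since $A>1$, the second term is negligible w.h.p., and \eqref{eq:gain} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hell}]
Fix $\eta>0$. Define $Q_k$ as in the preceding proof, but with $k=\lceil(1+\eta)\log n/(A\log\log n)\rceil$ and $b=2\lceil k^{A-1}\rceil$. Again $1+kb\le d$ for large $n$. Pairing consecutive integers splits $\{1,\dots,b\}^k$ into $(b/2)^k$ boxes. Give each box $B$ a sign $\xi_B$, and put $\phi_\xi(v)=\xi_B(-1)^{v_1+\dots+v_k}$ for $v\in B$. Then \eqref{eq:phi} applies to the mixing distributions $(1+\phi_\xi)Q_k$.

Flipping $\xi_B$ changes the mixture PMF only on $\{x:v(x)\in B\}$. On that set the two versions have disjoint supports, and each has mass
\[
\pi=(1-e^{-\tau/k})^k(2/b)^k=n^{-1-\eta+o(1)} .
\]
The laws of the two samples are thus within $n\pi\to0$ in total variation. Assouad's lemma bounds the minimax risk below by a constant times $(b/2)^k\pi=n^{-(1+\eta)/A+o(1)}$. Let $\eta\downarrow0$.
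\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:variance}
If $\rho>\theta_*$, then $\sum_x\|U(x)\|^2f_\theta(x)\le V_\rho$ for all $d$ and all $\theta\in\Theta_d$.
\end{lemma}

\begin{proof}
The sum factorizes over the coordinates. For $N\sim\Pois(t)$ with $t<\rho$, the identity $(N)_a^2=\sum_r\binom ar^2r!\,(N)_{2a-r}$ gives $\E(N)_a^2=\sum_r\binom ar^2r!\,t^{2a-r}$. Writing $a=r+u$, we get
\[
\sum_a\frac{\E(N)_a^2}{a!\rho^a}=\sum_u\frac{(t^2/\rho)^u}{u!}\sum_r\binom{r+u}r\Big(\frac t\rho\Big)^r
=\frac\rho{\rho-t}\exp\Big(\frac{t^2}{\rho-t}\Big)\le\exp\Big(\frac{t(1+t)}{\rho-t}\Big).
\]
Multiply over $t=\theta_1,\dots,\theta_d$, and use $\theta_j\le\theta_*$ and $|\theta|\le L$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $G,Q$ be probability measures on $[0,\theta_*]^2$, and let $W=W_1^\sigma(G,Q)$.
\begin{enumerate}
\item[(a)] For real $t$, $\ |\int e^{\mathrm it\theta_1}\dd(G-Q)|\le|t|e^{\sigma^2t^2/2}W$.
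\item[(b)] For $|\alpha|\le6$ and $n\ge3$, $\ |m_\alpha(G-Q)|\le C\{W(\log n)^5+1/n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(Y,Y')$ be an optimal coupling of the two smoothed measures. The integral in (a) equals $e^{\sigma^2t^2/2}\E(e^{\mathrm itY_1}-e^{\mathrm itY_1'})$, which proves (a).

For (b), a product $p_\alpha$ of scaled Hermite polynomials, of degree $|\alpha|$, satisfies $m_\alpha(G-Q)=\E[p_\alpha(Y)-p_\alpha(Y')]$. On the disc of radius $\log n$, it is Lipschitz with constant $C(\log n)^5$. The probability that $Y$ or $Y'$ leaves this disc is at most $Ce^{-c(\log n)^2}$. By the Cauchy--Schwarz inequality, that event contributes at most $C/n$.
\end{proof}

\begin{lemma}\label{lem:extrap}
In the notation of the proof of Theorem~\ref{thm:lower},
\begin{gather*}
Pg=0,\qquad Pg^2+P\ind\{R>m\}\le K^{-1-2\eta+o(1)},\\
P\gamma=K^{-1+o(1)},\qquad P\gamma^2+P\ind_F\le K^{-1+o(1)} .
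\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Under every $h_s$, the block totals are independent $\Pois(\tau/k)$ variables. So the law of $R$ does not depend on $s$. Since $\nu$ has mass zero, it follows that $Pg=0$. Also
\begin{equation}\label{eq:R}
P\ind\{R\ge r\}\le\binom kr\Big(\frac\tau k\Big)^{2r}\le\frac{(\tau^2/k)^r}{r!},
\end{equation}
which for $r=m+1$ is $K^{-2\mu+o(1)}=K^{-1-2\eta+o(1)}$. The set $F$ contains the event that all block totals equal one, and is contained in the event that all are positive. Its probability under every $h_s$ thus lies between $e^{-\tau}(\tau/k)^k$ and $(\tau/k)^k$. This proves the claims on $P\ind_F$ and on $P\gamma=\sum_{x\in F}h_k(x)$.

\medskip\noindent\textbf{Step 2.} Write $x=(x_0,y)$ and $h_s(x)=\Pois(x_0;u_s)\,q_s(y)$. Let $p_0$ be the PMF of a flat block, and let $p_1$ be that of a block with a uniformly placed spike. With $I$ a uniform $s$-subset of $\{1,\dots,k\}$,
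\[
q_s(y)=\E\prod_{l=1}^k\big\{p_0(y_l)+\ind\{l\in I\}[p_1(y_l)-p_0(y_l)]\big\}.
\]
The PMFs $p_0$ and $p_1$ agree when $|y_l|\le1$. The probability that $I$ contains $r$ given blocks is $(s)_r/(k)_r$. Hence $s\mapsto q_s(y)$ is a polynomial of degree at most $R(x)$.

Let $\bar q=(m+1)^{-1}\sum_{s\le m}q_s$, and write $\nu=\sum_s\nu_sQ_s$. On $\{R\le m\}$, \eqref{eq:lagrange} applied to $q_s(y)$ gives the first two of the inequalities
\begin{equation}\label{eq:dom}
q_k(y)\le\sum_s|\nu_s|\,q_s(y)\le e^{O(k)}\bar q(y),\qquad h(x)\ge e^{-\tau}\Pois(x_0;\tau)\,\bar q(y).
\end{equation}
The last holds because $\tau\le u_s\le2\tau$. Since $\sum_{x_0}\Pois(x_0;u_k)^2/\Pois(x_0;\tau)=e^{\tau/k}$, we obtain
\[
P\gamma^2=\sum_{x\in F}\frac{h_k(x)^2}{h(x)}\le e^{O(k)}\sum_{x\in F}h_k(x)\le K^{-1+o(1)} .
\]

\medskip\noindent\textbf{Step 3.} Let $\mathsf c_i$ be the Charlier polynomials, orthonormal under $\Pois(\tau)$. Their generating function is
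\[
\Pois(x_0;\tau+t)=\Pois(x_0;\tau)\sum_{i\ge0}\frac{t^i}{\sqrt{i!\,\tau^i}}\,\mathsf c_i(x_0).
\]
Therefore
\[
h_\nu(x)=\Pois(x_0;\tau)\sum_{i\ge0}\frac{\mathsf c_i(x_0)}{\sqrt{i!\,\tau^i}}\sum_s\nu_s\,(\tau sk^{-3/2})^i\,q_s(y).
\]
By \eqref{eq:lagrange} and Step 2, the inner sum vanishes when $i+R(x)\le m$. On $\{R\le m\}$ it is at most $e^{O(k)}(\tau/\sqrt k)^i\,\bar q(y)$ in absolute value, by \eqref{eq:dom}. Parseval's identity in $x_0$, together with \eqref{eq:dom} and \eqref{eq:R}, now gives
\[
Pg^2\le e^{O(k)}\sum_{r+i>m}\frac{(\tau^2/k)^r}{r!}\,\frac{(\tau/k)^i}{i!}
=e^{O(k)}\sum_{j>m}\frac{\{(\tau^2+\tau)/k\}^j}{j!}=K^{-2\mu+o(1)} .\qedhere
\]
\end{proof}

\end{document}
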